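\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Endogenous games with randomized offers:\\ in generic two-player games the pure equilibria\\ that survive are the locally efficient ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an endogenous game, players simultaneously make binding offers of outcome-contingent side-payments and then play the modified game. With two players and deterministic offers, Jackson and Wilkie showed that an equilibrium survives only if it gives each player her \emph{solo payoff}. Even a strict equilibrium that uniquely maximizes total payoff can fail this test. We show that the picture changes when players may randomize over their offers, with no change to the protocol. In a finite two-player game without ties, a pure equilibrium survives if and only if it is \emph{locally efficient}: no change of strategy by a single player raises the total payoff. In particular, a strict equilibrium that uniquely maximizes total payoff always survives. The supporting lotteries are explicit and cost nothing on the equilibrium path. The sums they promise are polynomial in the payoff range, measured in units of the smallest relevant payoff gap, and do not depend on the number of strategies. The characterization extends to agents who rank a goal lexicographically above money, provided the goals are conjunctive, compatible and aligned. For conjunctive and compatible goals that are not aligned, the two-phase game has no solution. Finally, we determine how much an authority must withhold, at each outcome, to make a chosen outcome survive.
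\end{abstract}

\section{Introduction}

Agents who share an environment can often promise each other money, conditional on how their interaction ends. A basic question, going back to Coase \cite{Coa60}, is whether such promises lead them to good outcomes without outside help. The reference model is that of \emph{endogenous games} \cite{JW05}: the players simultaneously announce binding side-payments, and then play the game that results. Turrini \cite{Tur13} carried this model over to the goal-directed agents of boolean games \cite{HHMW01}, as an alternative to steering them by taxation \cite{WEKL13}. He asked which equilibria of the original game \emph{survive} the round of offers.

His analysis starts from two theorems of Jackson and Wilkie \cite{JW05}, which concern deterministic offers in games without goals. With three or more players, every pure Nash equilibrium survives. With two players, a Nash equilibrium survives if and only if it gives each player at least her \emph{solo payoff}. This is the supremum, over her offers, of her worst equilibrium payoff when the opponent offers nothing.

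The second theorem shows that side-payments can destroy an efficient equilibrium, and it continues to be cited for this conclusion \cite{GOC25,Gef26}. Later work has pursued efficiency by changing the protocol, through contracts that need the other party's signature \cite{EP16}, alternating offers \cite{GT12}, or many rounds of small pledges \cite{GOC25}.

We keep the protocol and allow mixed strategies in its first phase, as they are already allowed in the second. The solo payoff then plays no role. Apart from ties, the pure equilibria that survive are exactly those whose total payoff no single player can raise.

\paragraph{Motivating example}
Row and Column each control a switch, with the following payoffs.
\[
\begin{array}{c|cc}
 & \textit{on} & \textit{off}\\ \hline
\textit{on} & 2,2 & 0,0\\
\textit{off} & 0,0 & 3,0
\end{array}
\]
The outcome $(\textit{on},\textit{on})$ is a strict equilibrium and has the largest total payoff. Row can nevertheless promise Column a little more than $2$ at $(\textit{on},\textit{off})$ and a little more than $0$ at $(\textit{off},\textit{off})$. This makes \textit{off} dominant for him and earns her almost $3$. So the efficient equilibrium does not survive deterministic offers. It is no use for Column to defend himself by promising her a fine $s$ at $(\textit{off},\textit{off})$, because she can promise to pay it back.

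Suppose instead that Column draws $s=0$ with probability $1/3$ and $s=3$ with probability $2/3$. Row must now guess. If she promises to refund $3$, she gets almost $3$ when she is right and about $0$ when she is wrong, which averages slightly less than $2$. If she refunds nothing, then for $s=3$ the game has a unique equilibrium, which is mixed and gives her about $6/5$. Her average is then about $9/5$. Neither attack pays.

\medskip
These are only two of a continuum of possible offers. In a larger game the deviator can hedge across many outcomes, and the cost of a wrong guess shrinks as the fines grow. The main work of the paper is to show that one lottery defeats all offers at once. Our results, all for two players, are the following.

\begin{itemize}
\item A surviving pure equilibrium is locally efficient, and a strict equilibrium that is strictly locally efficient survives (Theorem~\ref{thm:main}). The test inspects only one row and one column of the game.
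\item The theorem covers the lexicographic goal-directed agents of \cite[Section 6]{Tur13}, when their goals are conjunctive, compatible and aligned. That paper set these preferences aside because mixed equilibria may fail to exist. Among conjunctive and compatible goals, alignment is exactly the condition under which every subgame has an equilibrium.
\item For the same class of games, we find the revenue that an authority must withhold at each outcome to make a chosen joint goal state survive (Proposition~\ref{prop:tax}). This addresses the question on imperfect redistribution in \cite{Tur13}, for redistribution within an outcome.
\end{itemize}

Two ideas are borrowed. Promising to pay for one's own deviations as a means of commitment goes back to Schelling \cite{Sch60} and is central to \cite{JW05}. Ortner and Chassang \cite{OC18} showed, in a model of monitoring, that random incentives make an agent harder to bribe. Here there is no designer, the fines go to the would-be briber, and her expected gain must be removed entirely. Geffner \cite{Gef26} also studies lotteries over payment schemes, in sender-receiver games, but there the lottery is itself the contract and its draw stays private. We know of no earlier characterization of survival under ordinary mixed offers.

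\paragraph{Paper Structure}
Section~\ref{sec:games} describes the games and the goals we consider, and Section~\ref{sec:endo} adds randomized offers. Section~\ref{sec:analysis} proves the characterization. Section~\ref{sec:tax} combines it with taxation. Section~\ref{sec:variants} varies the solution concept, and Section~\ref{sec:conclusion} concludes.

\section{Strategic games and conjunctive goals}\label{sec:games}

There are two players, Row (player $1$) and Column (player $2$). They have finite strategy sets $\Sigma_1,\Sigma_2$ and monetary payoffs $\pi_1,\pi_2:\Sigma\to\mathbb R$, where $\Sigma=\Sigma_1\times\Sigma_2$. The \textbf{total payoff} is $W=\pi_1+\pi_2$. We write $p$ and $q$ for mixed strategies of Row and Column, and extend functions on $\Sigma$ bilinearly.

\begin{definition}[Games with goals \cite{Tur13}]
Each player $i$ has a set of goal states $G_i\subseteq\Sigma$. Of two lotteries she prefers the one that gives $G_i$ the higher probability. If these probabilities are equal, she prefers the one with the higher expected payoff. An \textbf{equilibrium} is a pair $(p,q)$ of mutual best replies for these preferences. A pure equilibrium is \textbf{strict} if both best replies are unique.
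\end{definition}

A game \textbf{without goals} is the case $G_1=G_2=\Sigma$, in which equilibria are ordinary Nash equilibria. A reader interested only in the model of \cite{JW05} may assume this throughout. All the conditions of the next definition then hold.

\begin{definition}[Conjunctive, compatible and aligned goals]
The goals are \textbf{conjunctive} if $G_i=R_i\times C_i$ for some $R_i\subseteq\Sigma_1$ and $C_i\subseteq\Sigma_2$. They are \textbf{compatible} if $G=G_1\cap G_2$ is nonempty. Conjunctive goals are \textbf{aligned} if
\[
(R_1=\Sigma_1 \text{ or } C_2\subseteq C_1)\qquad\text{and}\qquad(C_2=\Sigma_2\text{ or }R_1\subseteq R_2).
\]
\end{definition}

In a boolean game, a conjunctive goal is a formula on one player's variables conjoined with a formula on the other's. The conjunctions of literals used in \cite{GGT14} are an example. Alignment says that a player whose goal constrains her own choice asks no more of the opponent than his own goal does. It holds for a common goal, for goals on one's own variables, and for goals on the opponent's variables.

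\emph{From now on the goals are assumed to be conjunctive and compatible.} We will repeatedly use the following fact. Against $q$, the rows that maximize the probability of $G_1$ are those of $R_1$ if $q(C_1)>0$, and all rows otherwise. Likewise, against $p$, the columns that maximize the probability of $G_2$ are those of $C_2$ if $p(R_2)>0$, and all columns otherwise.

The \textbf{reduced game} is the game without goals obtained by restricting the payoffs to $R_1\times C_2$.

\begin{proposition}[Existence]\label{prop:exist}
If the goals are aligned, every Nash equilibrium of the reduced game is an equilibrium of the game with goals. In particular, an equilibrium exists whatever the payoffs.
\end{proposition}

\begin{proof}
Let $(p,q)$ be a Nash equilibrium of the reduced game, which exists by \cite{Nas51}. Either $R_1=\Sigma_1$, or $C_2\subseteq C_1$ and hence $q(C_1)=1$. In both cases the rows maximizing the probability of $G_1$ are exactly those of $R_1$, and $p$ maximizes expected payoff among them. The argument for Column is symmetric.
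\end{proof}

\section{Endogenous games and randomized offers}\label{sec:endo}

An \textbf{offer} of player $i$ is a function $\tau_i:\Sigma\to\mathbb R_{\ge0}$, giving the amount she will pay her opponent $j$ at each outcome. As in \cite{JW05}, there is no budget constraint and money cannot be burnt. The two offers are made simultaneously and become public. The players then play the \textbf{updated game}, in which the goals are unchanged and player $i$ has payoff $\pi_i-\tau_i+\tau_j$.

\begin{definition}[Solutions and survival]
A \textbf{solution} consists of a finitely supported lottery over offers for each player, and a \textbf{continuation} that assigns to every pair of offers an equilibrium of the updated game. The lotteries are drawn independently. No player may strictly prefer any offer to her own lottery, given the opponent's lottery and the continuation.

A pure equilibrium $x$ of the original game \textbf{survives} if there is a solution in which, with probability one, $x$ is played and $\tau_1(x)=\tau_2(x)$.
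\end{definition}

Thus a solution is a subgame perfect equilibrium of the two-phase game. Nothing is hidden when the updated game is played. A player is uncertain only while writing her offer.

Offers can always be used to commit to a strategy that is consistent with one's goal.

\begin{lemma}[Commitment]\label{lem:commit}
Fix finitely many offers of Column, a row $r\in R_1$, and nonnegative payments by Row at the outcomes of that row. These payments extend to an offer under which, against each of the given offers, $r$ is Row's unique best reply to every $q$.
\end{lemma}

\begin{proof}
Let Row promise a constant $H$ at all outcomes outside row $r$. For large $H$, row $r$ gives her a strictly higher payoff than any other row in every column. It also maximizes the probability of $G_1$ against every $q$.
\end{proof}

By Proposition~\ref{prop:exist}, aligned goals admit a continuation. No other goals in our class do.

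\begin{proposition}[Alignment is necessary]\label{prop:align}
If the goals are not aligned, some updated game has no equilibrium. Hence there is no solution.
\end{proposition}

\begin{proof}
By symmetry, assume that there are a row $r\notin R_1$ and a column $c\in C_2\setminus C_1$. Take $z\in G$. Define a matrix $Z$ as follows. In row $r$ it equals $4$ at column $z_2$ and $5$ elsewhere. In row $z_1$ it equals $2$ at column $c$ and $3$ elsewhere. In all other rows it is $0$. Let $H>2\max|W|$. The offers $\tau_1=\max\{\pi_1-HZ,0\}$ and $\tau_2=\max\{HZ-\pi_1,0\}$ give Row the payoff $HZ$ and Column the payoff $W-HZ$.

Suppose $(p,q)$ is an equilibrium. If $q(C_1)>0$, Row's unique best reply is $z_1$, and Column's unique best reply to it is $c\notin C_1$. If $q(C_1)=0$, Row's unique best reply is $r$, and Column's unique best reply to it is $z_2\in C_1$. Both cases are contradictory.
\end{proof}

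\section{Equilibrium analysis}\label{sec:analysis}

A \textbf{neighbour} of an outcome $x$ is an outcome that differs from $x$ in exactly one coordinate.

\begin{definition}[Local efficiency]
An outcome $x$ is \textbf{locally efficient} if $x\in G$ and $W(z)\le W(x)$ for every neighbour $z\in G$ of $x$. It is \textbf{strictly locally efficient} if, moreover, all these inequalities are strict.
\end{definition}

\subsection{What randomization cannot protect}

If the opponent can raise the total payoff on his own, a player can pay him to do so at the lowest price he might accept. She loses essentially nothing when he declines.

\begin{proposition}[Necessity]\label{prop:necessity}
If an outcome $x$ is played with probability one in some solution, then $x$ is locally efficient.
\end{proposition}

\begin{proof}
Suppose $x\notin G_1$, and take $z\in G$. Row commits to $z_1$ by Lemma~\ref{lem:commit}, promising a large sum at $z$ and nothing elsewhere in that row. Then $z$ is the unique equilibrium against every offer in Column's lottery, so she reaches her goal. This contradiction and its symmetric version give $x\in G$.

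By symmetry, it remains to rule out a column $c$ with $(x_1,c)\in G$ and $g:=W(x_1,c)-W(x)>0$. Against $x_1$, Column chooses within $C_2$. For $d\in C_2$ and an offer $\tau_2$ in his lottery, define his margin for $x_2$ over $d$ by
\[
m_d(\tau_2)=(\pi_2-\tau_2)(x)-(\pi_2-\tau_2)(x_1,d).
\]
Let $b$ be the largest value of $-m_d(\tau_2)$ over all such $d$ and $\tau_2$. Taking $d=x_2$ shows $b\ge0$. Since $x$ is an equilibrium after every pair of offers that can be drawn, we have $\tau_1(x)+m_d(\tau_2)\ge\tau_1(x_1,d)\ge0$ for all such pairs. Hence $\tau_1(x)\ge b$, and Row's payoff in the solution is at most the expectation of
\[
u(\tau_2)=\pi_1(x)+\tau_2(x)-b .
\]

Let $m^*\ge-b$ be the least value of $m_c$, and let $\theta>0$ be its probability. For small $\eta>0$, let Row commit to $x_1$ and promise $b+\eta$ at $x$, $b+m^*+2\eta$ at $(x_1,c)$, and nothing elsewhere in that row. If $m_c(\tau_2)>m^*$, Column plays $x_2$ and Row gets $u(\tau_2)-\eta$. If $m_c(\tau_2)=m^*$, he plays $c$ and she gets
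\[
\pi_1(x_1,c)+\tau_2(x_1,c)-b-m^*-2\eta=u(\tau_2)+g-2\eta .
\]
Her goal is reached in both cases. She gains at least $\theta g-2\eta$ in expectation, which is positive for small $\eta$.
\end{proof}

\begin{remark}[Arbitrary lotteries]
Without goals, the proposition also holds for Borel lotteries with finite expected payments at $x$ and a measurable continuation. Define $b$ and $m^*$ as an essential supremum and an essential infimum. By independence, $\tau_1(x)\ge b$ almost surely. Let Row promise $b+m^*+g/2$ at $(x_1,c)$, with $\eta<g/4$. She gains at least $g/2$ whenever Column plays $c$, and he does so on the event $m_c<m^*+g/4$, which has positive probability. As $H\to\infty$, her commitment works with probability tending to one. When it fails, she still gets what row $x_1$ guarantees her, which is bounded below independently of $H$.
\end{remark}

\subsection{Random fines}\label{sec:fines}

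We now study one offer of Row against a random fine of Column, in a game without goals. The outcome to be protected is $(0,0)$. Fix integers $M,L\ge1$ and matrices $A,W,T$, which stand for Row's payoff, the total payoff and Row's offer. Assume
\begin{equation}\label{eq:setup}
|A|,|W|\le M,\qquad T\ge0,\qquad A(0,0)=W(0,0)=0,\qquad A(r,0)\le-1\quad(r\ne0).
\end{equation}
No upper bound is placed on $T$. For $s\in\{1,\dots,L\}$, let $\Gamma_s$ be the game in which Row gets
\[
X_s(r,c)=A(r,c)-T(r,c)+s\cdot\mathbf 1[r\neq0\text{ and }c\ne0]
\]
and Column gets $W-X_s$. Local efficiency enters through the assumption
\begin{equation}\label{eq:eff}
W(0,c)\le-1\quad\text{for every }c\ne0\text{ that is used in some equilibrium of some }\Gamma_s .
\end{equation}
For a profile $(p,q)$ we write $\alpha=1-p(0)$ and $\beta=1-q(0)$. We also set
\[
\kappa=\frac1{6M},\qquad D=180M^3 .
\]

The first lemma says that Row can gain only if both players move away from $(0,0)$.

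\begin{lemma}[Local bound]\label{lem:local}
Suppose that in $\Gamma_s$ Column weakly prefers $q$ to column $0$ against $p$, and let $v=X_s(p,q)$.
\begin{enumerate}
\item $v\le 2M\beta$.
\item If $(p,q)$ is an equilibrium and $\min\{\alpha,\beta\}\le\kappa$, then $v\le-(1-\alpha)T(0,0)-(\alpha+\beta)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Column's preference reads $v\le X_s(p,0)+W(p,q)-W(p,0)$. By \eqref{eq:setup},
\[
X_s(p,0)\le-(1-\alpha)T(0,0)-\alpha\le0 .
\]
Also,
\[
W(p,q)-W(p,0)=\sum_r\sum_{c\ne0}p(r)q(c)\bigl(W(r,c)-W(r,0)\bigr)\le2M\beta,
\]
which proves the first item. At an equilibrium, \eqref{eq:eff} bounds the same sum by
\[
-(1-\alpha)\beta+2M\alpha\beta\le-\beta+3M\alpha\beta .
\]
If $\min\{\alpha,\beta\}\le\kappa$, then $3M\alpha\beta\le(\alpha+\beta)/2$, and the second item follows.
\end{proof}

The next lemma confines Row's gains to a short window of fines, and gives a way to bound her loss outside it. Its first step adapts the usual interchange argument for zero-sum games: however large $T$ and $s$ are, $\Gamma_s$ is within $M$ of being zero-sum.

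\begin{lemma}[Window]\label{lem:window}
Suppose $\Gamma_t$ has an equilibrium that gives Row a positive payoff. Let $|s-t|\ge D$, and let $(p,q)$ be an equilibrium of $\Gamma_s$ that gives her $v>-1/4$.
\begin{enumerate}
\item Each of $\alpha$, $\beta$ and $T(0,0)$ is less than $1/2$.
\item If $h\ge1$ and some row $r\ne0$ in the support of $p$ has $X_s(r,0)\le-h$, then $(s+M)v\le-h/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local}, in the given equilibrium of $\Gamma_t$ both players leave strategy $0$ with probability greater than $\kappa$. Suppose the same holds for $(p,q)$. Call the two fines $s_1<s_2$, the corresponding equilibria $(p_1,q_1)$ and $(p_2,q_2)$, and Row's payoffs $v_1,v_2\in(-1/4,2M]$. Row's optimality in $\Gamma_{s_2}$ and Column's optimality in $\Gamma_{s_1}$ give
\[
X_{s_2}(p_1,q_2)\le v_2,\qquad X_{s_1}(p_1,q_2)\ge v_1+W(p_1,q_2)-W(p_1,q_1)\ge v_1-2M .
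\]
Subtracting,
\begin{equation}\label{eq:cross}
X_{s_2}(p_1,q_2)-X_{s_1}(p_1,q_2)\le v_2-v_1+2M .
\end{equation}
The left side exceeds $(s_2-s_1)\kappa^2\ge D\kappa^2=5M$, while the right side is less than $5M$. This is a contradiction, so $\min\{\alpha,\beta\}\le\kappa$.

Lemma~\ref{lem:local} now gives $(1-\alpha)T(0,0)+(\alpha+\beta)/2\le-v<1/4$. This proves the first item, and also $v\le-\beta/2$. For the second item, $r$ is a best reply to $q$, so
\[
-h/4\le-1/4<v=X_s(r,q)\le-(1-\beta)h+\beta(s+M)\le-h/2+\beta(s+M).
\]
Hence $\beta(s+M)>h/4$, and $(s+M)v\le-h/8$.
\end{proof}

An offer that succeeds against some fine must contain a bribe for leaving $(0,0)$. We locate the bribe by forbidding Column to move far from column $0$. Write
\[
d_s(r,q)=(W-X_s)(r,q)-(W-X_s)(r,0)
\]
for Column's gain, against row $r$, from playing $q$ instead of column $0$. Since no fine is paid in row $0$, the value $d_s(0,q)$ does not depend on $s$.

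\begin{lemma}[Bribe]\label{lem:bribe}
Suppose every equilibrium of $\Gamma_t$ gives Row a positive payoff, and $T(0,0)<1/2$. Then there is a mixed strategy $q^*$ with $q^*(0)=1-\kappa$ such that
\[
d_t(0,q^*)>0\qquad\text{and}\qquad X_t(r,q^*)\le1/3\quad\text{for every row }r .
\]
\end{lemma}

\begin{proof}
Restrict Column to the polytope $\{q:q(0)\ge1-\kappa\}$. By Nash's theorem, applied with the vertices of this polytope as his pure strategies, the restricted game has an equilibrium $(p^*,q^*)$.

If column $0$ were an unrestricted best reply to $p^*$, then so would be $q^*$. The pair would be an equilibrium of $\Gamma_t$, and by Lemma~\ref{lem:local} it would give Row at most $0$. So some column is strictly better than column $0$ against $p^*$. It follows that $q^*(0)=1-\kappa$ and that $\sum_rp^*(r)d_t(r,q^*)>0$. By Row's optimality and the first item of Lemma~\ref{lem:local},
\[
X_t(r,q^*)\le X_t(p^*,q^*)\le2M\kappa=1/3\quad\text{for every }r .
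\]

Choose $r$ in the support of $p^*$ with $d_t(r,q^*)>0$. If $r=0$ we are done. Otherwise
\[
X_t(0,q^*)\le X_t(r,q^*)<X_t(r,0)+W(r,q^*)-W(r,0)\le-1+2M\kappa=-2/3 .
\]
Therefore $d_t(0,q^*)=W(0,q^*)-X_t(0,q^*)-T(0,0)>-1/6+2/3-1/2=0$.
\end{proof}

We can now weigh gains against losses. The probability of a fine will increase with its size. An attack on a small fine is then deterred by the many larger ones, and an attack on a large fine is deterred by the smaller ones.

\begin{proposition}[Deterrence]\label{prop:deter}
Assume \eqref{eq:setup} and \eqref{eq:eff}, with $L=10^{10}M^9$. Let $f(s)$ be Row's least equilibrium payoff in $\Gamma_s$. Then
\[
\sum_{s=1}^L(s+M)f(s)\le0 .
\]
\end{proposition}

\begin{proof}
There is nothing to prove unless $f(t)>0$ for some $t$. Fix such a $t$, and put $h_s=\max\{1,\kappa(t-s)-1\}$. We claim that
\begin{equation}\label{eq:loss}
(s+M)f(s)\le-\min\Bigl\{\frac{s+M}4,\frac{h_s}8\Bigr\}\qquad\text{whenever }|s-t|\ge D .
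\end{equation}
This is clear if $f(s)\le-1/4$. Otherwise let $(p,q)$ attain $f(s)$. By Lemma~\ref{lem:window}, we have $p(0),q(0)>1/2$ and $T(0,0)<1/2$. Take $q^*$ from Lemma~\ref{lem:bribe}. Column $0$ is a best reply to $p$, so $\sum_rp(r)d_s(r,q^*)\le0$. The term $r=0$ is positive. Hence some row $r\ne0$ in the support of $p$ has $d_s(r,q^*)<0$. For that row,
\begin{align*}
X_s(r,0)&<X_s(r,q^*)+W(r,0)-W(r,q^*)\\
&\le X_t(r,q^*)-\kappa(t-s)+2M\kappa\;\le\;2/3-\kappa(t-s).
\end{align*}
Also $X_s(r,0)\le-1$. So $X_s(r,0)\le-h_s$, and the second item of Lemma~\ref{lem:window} gives \eqref{eq:loss}.

There are at most $2D$ fines with $|s-t|<D$, and $f\le2M$ by Lemma~\ref{lem:local}. These fines contribute at most
\[
2D\cdot2M\,(t+D+M)\le720M^4(t+181M^3)
\]
to the sum. By \eqref{eq:loss}, every other fine contributes at most $-1/8$. We distinguish two cases.

\emph{Case $t\le10^6M^5$.} The window contributes less than $10^9M^9$. The other fines contribute at most $-(L-2D)/8<-10^9M^9$.

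\emph{Case $t>10^6M^5$.} The window contributes at most $721M^4t$. There are at least $t/5$ integers $s\in[t/4,t/2]$, and all lie outside the window. Each has $h_s\ge t/(12M)-1\ge t/(24M)$ and $(s+M)/4\ge t/16$, so by \eqref{eq:loss} it contributes at most $-t/(192M)$. Together they contribute at most $-t^2/(960M)<-1000M^4t$.

In both cases the sum is negative.
\end{proof}

\subsection{The characterization}

We return to games with goals. Let $x$ be a strict equilibrium that is strictly locally efficient. Then the following differences are all positive:
\begin{itemize}
\item $\pi_1(x)-\pi_1(r,x_2)$ for $r\in R_1\setminus\{x_1\}$;
\item $\pi_2(x)-\pi_2(x_1,c)$ for $c\in C_2\setminus\{x_2\}$;
\item $W(x)-W(z)$ for the neighbours $z\in G$ of $x$.
\end{itemize}
Let $\gamma>0$ be a lower bound on them. Let $M\ge1$ be an integer such that $\pi_1$, $\pi_2$ and $W$ differ from their values at $x$ by at most $M\gamma$ everywhere. The \textbf{fine of size $s$} is the offer that pays $\gamma s$ at every outcome differing from $x$ in \emph{both} coordinates, and nothing elsewhere.

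\begin{theorem}[Survival]\label{thm:main}
Let $x$ be a pure equilibrium of a finite two-player game with conjunctive and compatible goals.
\begin{enumerate}
\item If $x$ survives, then the goals are aligned and $x$ is locally efficient.
\item If the goals are aligned, and $x$ is strict and strictly locally efficient, then $x$ survives. It does so in a solution where each player offers the fine of size $s\in\{1,\dots,10^{10}M^9\}$ with probability proportional to $s+M$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first item follows from Propositions~\ref{prop:align} and~\ref{prop:necessity}.

For the second, define the continuation as follows. If both offers belong to the prescribed lotteries, $x$ is played. It is an equilibrium, because fines change no payoff at $x$ or at its neighbours. If exactly one player makes an offer outside her lottery, play a Nash equilibrium of the reduced updated game that is lexicographically worst for her. One exists by compactness. If both do, play any Nash equilibrium of the reduced updated game. By Proposition~\ref{prop:exist}, this is a continuation. On the path no money changes hands and both goals are reached.

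Consider an offer of Row outside her lottery; the case of Column is symmetric. If her goal is missed with positive probability against some fine, she is worse off. So assume that it is reached with probability one against every fine. Since the worst equilibrium is selected, \emph{every} Nash equilibrium of each of these reduced games uses only columns in $C_1\cap C_2$, and the selected one minimizes her payoff.

Restrict the game to $R_1\times C_2$ and label $x$ as $(0,0)$. Subtract from each payoff function its value at $x$, and divide all payoffs and offers by $\gamma$. The reduced updated games become the games $\Gamma_s$ of Section~\ref{sec:fines}, and \eqref{eq:setup} holds. So does \eqref{eq:eff}, because $(x_1,c)\in G$ for every $c\in C_1\cap C_2$. Row's expected gain is a positive multiple of $\sum_s(s+M)f(s)$, which is at most $0$ by Proposition~\ref{prop:deter}.
\end{proof}

Call a game \textbf{generic} if each of $\pi_1$, $\pi_2$ and $W$ takes different values at any two neighbouring outcomes. This excludes only finitely many hyperplanes of payoffs. For the original model of Jackson and Wilkie we obtain the following.

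\begin{corollary}[Games without goals]\label{cor:main}
Consider a finite two-player game without goals.
\begin{enumerate}
\item If the game is generic, a pure Nash equilibrium survives if and only if no change of strategy by a single player raises the total payoff.
\item A strict Nash equilibrium that is the unique maximizer of total payoff survives.
\end{enumerate}
\end{corollary}

\begin{proof}
In a generic game, pure equilibria are strict and local efficiency is strict. A unique maximizer of $W$ is strictly locally efficient in any game. Apply Theorem~\ref{thm:main}.
\end{proof}

The solo payoff depends on the whole game, and one attractive outcome far from $x$ can be enough to overturn $x$ under deterministic offers. Under randomized offers, in a generic game, the payoffs outside the row and column of $x$ affect only the size of the fines.

\section{Side-payments and redistribution}\label{sec:tax}

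Suppose an authority wants a given outcome to survive, and acts before the offers are made. A \textbf{scheme} is a pair of functions $\lambda_1,\lambda_2:\Sigma\to\mathbb R$, and it changes the payoffs to $\pi_i-\lambda_i$. Its \textbf{revenue} $\rho=\lambda_1+\lambda_2$ must be nonnegative at every outcome. Thus the authority may hand to one player part or all of what it takes from the other. The taxation mechanisms of \cite{WEKL13,Tur13} have $\lambda_i\ge0$, and pure redistribution has $\rho=0$.

\begin{proposition}[Survival by redistribution]\label{prop:tax}
Let the goals be aligned, let $x\in G$, and let $\rho\ge0$ satisfy $\rho(x)=0$.
\begin{enumerate}
\item If $x$ survives under a scheme with revenue $\rho$, then $\rho(z)\ge W(z)-W(x)$ for every neighbour $z\in G$ of $x$.
\item If all these inequalities are strict, then $x$ survives under some scheme with revenue $\rho$. If $\rho$ vanishes outside the neighbours of $x$, the scheme can be chosen to do so too.
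\end{enumerate}
\end{proposition}

\begin{proof}
Under the scheme the total payoff is $W-\rho$, so the first item follows from Theorem~\ref{thm:main}. For the second, let $z$ be a neighbour at which player $i$ has changed strategy, and let $j$ be her opponent. Put
\[
\lambda_i(z)=\max\{\rho(z),\,\pi_i(z)-\pi_i(x)+1\},\qquad\lambda_j(z)=\rho(z)-\lambda_i(z).
\]
At all other outcomes put $\lambda_1=\lambda_2=\rho/2$. Then $x$ is a strict equilibrium and is strictly locally efficient, so Theorem~\ref{thm:main} applies.
\end{proof}

Apart from ties, pure redistribution can therefore secure exactly the locally efficient outcomes. To secure any other joint goal state, it suffices to withhold slightly more than the surplus at its neighbours. The players' own fines take care of all remaining outcomes.

\section{Variants: uniform play and approximate solutions}\label{sec:variants}

This section concerns games without goals.

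The continuation in Theorem~\ref{thm:main} punishes whoever deviates. Turrini \cite{Tur13} imposes \emph{strategy uniformity}, under which the same profile must be played in updated games that differ by positive affine transformations. At the price of larger fines, we can dispense with punishments and meet this requirement.

\begin{proposition}[Survival without punishments]\label{prop:uniform}
In a game without goals, let $x$ be a strict equilibrium that is strictly locally efficient. Let each player offer a fine whose size is uniform on $\{1,\dots,L\}$. For some $L=\exp(O(M^4))$, these lotteries form a solution with \emph{every} continuation that selects $x$ whenever $x$ is an equilibrium.
\end{proposition}

\begin{proof}
Normalize as in Theorem~\ref{thm:main}, fix an offer $T$ of Row, and let $f(s)$ now be her payoff in the selected equilibrium of $\Gamma_s$. Whether $(0,0)$ is an equilibrium does not depend on $s$. If it is, then $f(s)=-T(0,0)\le0$ for all $s$. So assume that it is not, and that $f(t)>0$ for some $t$.

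Let $|s-t|\ge D$ and $f(s)>-1/4$, and let $(p,q)$ be the selected equilibrium. By Lemma~\ref{lem:window}, $T(0,0)<1/2$, so row $0$ is a best reply to column $0$. Hence column $0$ is not a best reply to row $0$. It is a best reply to $p$, since $q(0)>1/2$. So $p$ uses some row $r\ne0$, and Lemma~\ref{lem:window} with $h=1$ gives $f(s)\le-1/(8(s+M))$. The same bound is immediate when $f(s)\le-1/4$. Therefore
\[
\sum_{s=1}^Lf(s)\le2D(2M+1)-\frac18\sum_{s=1}^L\frac1{s+M}.
\]
The right side is negative once $\log L$ exceeds a suitable constant multiple of $M^4$.
\end{proof}

Such a continuation can be made to depend only on the set of equilibria of the updated game. It then satisfies strategy uniformity.

Finally, the elimination of locally inefficient equilibria depends on exact optimization. In an \textbf{$\varepsilon$-solution} the continuation still consists of exact equilibria, but a change of offer may gain up to $\varepsilon$.

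\begin{proposition}[Approximate survival]
Let $x$ be any pure Nash equilibrium of a game without goals, and let $\varepsilon>0$. There is an $\varepsilon$-solution in which $x$ is played with probability one and nothing is paid.
\end{proposition}

\begin{proof}
Each player draws $s$ uniformly from $\{1,\dots,L\}$ and promises $s$ wherever her own strategy differs from her part of $x$. After any two such offers $x$ is still an equilibrium, and it is played. Elsewhere the continuation is arbitrary.

Label $x$ as $(0,0)$, translate its payoffs to zero, and let $M\ge1$ bound $|W|$. After an offer $T$, Row's payoff is $X_s=\pi_1-T+s\cdot\mathbf 1[c\ne0]$. This is nonpositive in column $0$. As in Lemma~\ref{lem:local}, her equilibrium payoff therefore satisfies $v\le2M\beta$.

Suppose the fines $s_1<s_2$ both give her more than $\varepsilon/2$. Inequality \eqref{eq:cross} holds by the same derivation. Its left side now equals $(s_2-s_1)(1-q_2(0))$, which exceeds $(s_2-s_1)\varepsilon/(4M)$, and its right side is at most $4M$. So $s_2-s_1<16M^2/\varepsilon$. Her expected gain is thus at most
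\[
\frac\varepsilon2+\frac{2M}{L}\Bigl(\frac{16M^2}\varepsilon+1\Bigr),
\]
which is at most $\varepsilon$ for large $L$. The case of Column is symmetric.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that, once offers may be randomized, one round of side-payments in a generic two-player game preserves exactly the locally efficient pure equilibria (Corollary~\ref{cor:main}). The same criterion governs lexicographic agents with conjunctive, compatible and aligned goals (Theorem~\ref{thm:main}), and it determines what an authority must withhold (Proposition~\ref{prop:tax}). A strict equilibrium that uniquely maximizes total payoff needs neither a third player nor a richer protocol in order to survive.

Survival asserts the existence of a solution, and other solutions may be inefficient. Our results also leave open the exact treatment of ties, of mixed equilibria, of outcomes that are not equilibria of the original game, and of goals that are not conjunctive or not compatible. We have not optimized the bound $10^{10}M^9$. Its true order matters for agents with limited budgets.

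\end{document}
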